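# Strongly proper optimums in Banach lattices: a sharp cubic bound for the supremum norm

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimum of a multiobjective program is strongly proper when a positive isomorphism turns it into a minimum. We ask when this isomorphism can be taken onto a Banach lattice, and how large its condition number must be. A necessary condition is the finiteness of a constant $\kappa$, the condition number of the maximal operator of Balbás, Jiménez Guerra and Núñez. For objectives with values in $\ell_\infty(\Gamma)$, with $\Gamma$ finite or infinite, this condition is sufficient: some automorphism of condition number $O(\kappa^3)$ makes the optimum a coordinatewise minimum, whatever the number of objectives. The order $\kappa^3$ is optimal for such automorphisms, already for finite linear programs with the usual order. In contrast, every infinite dimensional separable Banach space carries an order and a program with $\kappa<\infty$ for which no Banach lattice works.

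2020 Math. Subject Class.: 90C29, 90C48, 46B40, 46B07.

Key words: Strongly proper optimum. Maximal operator. Banach lattice. Normal cone. Condition number.

## 1. INTRODUCTION

We study programs

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}$$

whose objective takes values in an ordered Banach space $Y$. Their solutions are usually only minimal points, whereas a duality theory such as Zowe's [12] deals with true minima in an order complete vector lattice. To pass from one situation to the other, Balbás, Jiménez Guerra and Núñez [2] compose $f$ with a positive operator $T:Y\to W$ for which the given solution minimizes $Tf$.

They give two constructions. Theorem 3 of [2] produces a maximal operator, with values in a subspace of a Banach lattice. Theorem 5 of [2] produces an isometry onto a space ordered by a closed pointed cone. Neither $W$ need be a lattice. This suggests the question treated here: *if the maximal operator is an isomorphism, with condition number $\kappa$, can it be replaced by an isomorphism onto a Banach lattice, and at what cost?* The cost matters because a sensitivity estimate for $Tf$ must be carried back to $f$ through $T^{-1}$.

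For $n$ objectives, the task is to enclose a cone in a well conditioned simplicial cone. Changes of coordinates leading to the componentwise order were used by Martínez-Legaz [10] for lexicographic minima of polyhedra. The best general estimate that we know comes from Auerbach's maximal determinant argument, in the form of the barycentric spanners of [1], and gives condition number at most $n\kappa$.

Theorem 3 removes the dependence on $n$ for the supremum norm. It gives the bound $3\cdot10^4\kappa^3$, and it also holds for infinitely many objectives. Theorem 5 shows that the order $\kappa^3$ is the true one. Theorems 10 and 11 show that the choice of $Y$ matters: the dependence on $n$ cannot be removed for the Euclidean norm, and the answer can be negative in every infinite dimensional separable space. Corollary 12 deduces a characterization of $\ell_\infty$ among its own subspaces.

Some of the ideas are borrowed. The selection of coordinates in Theorem 3 is an elementary form of restricted invertibility [3]. It uses Lovász's partition argument [9] in the finite case and Rosenthal's lemma [11] in the infinite one. Adding a common positive vector to several members of a system is a device used to construct nonnegative Schauder bases of $L_1$ ([7], [5, Section 6]). The first half of the proof of Theorem 11 is modelled on Ditor's lower estimates for averaging operators [4].

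## 2. PRELIMINARIES AND NOTATIONS

All spaces are real. Let $X$ and $Y\ne\{0\}$ be Banach spaces, $Y_+\subset Y$ a pointed closed convex cone, $D\subset X$, $f:D\to Y$ and $x_0\in D$. We denote by $C$ the closed convex cone generated by $Y_+$ and $f(D)-f(x_0)$, and by $C'$ its dual cone in the dual space $Y'$. Put

$$\Omega=\{y'\in C':\|y'\|\le1\}.$$

Isomorphisms are always onto, and $\operatorname{cond}T=\|T\|\,\|T^{-1}\|$. Let $W$ be a Banach space ordered by a pointed closed convex cone $W_+$, and let $T:Y\to W$ be an isomorphism. Following [2], $x_0$ is a *strongly proper $(T,W)$-optimum* if $T$ is positive and $Tf(x_0)\le Tf(x)$ for all $x\in D$. This says exactly that $T(C)\subset W_+$. Whenever $\ell_\infty(\Gamma)$ plays the role of $W$, it carries its usual norm and order.

### Definition 1

Let $\kappa(x_0)\in[1,\infty]$ be the least constant $\kappa$ such that

$$\|y\|\le\kappa\sup\{|y'(y)|:y'\in\Omega\}\qquad(y\in Y),$$

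with $\kappa(x_0)=\infty$ if there is none. We call $x_0$ a *normal optimum* if $\kappa(x_0)<\infty$.

This condition means that the cone $C$ is normal. In particular $C$ is pointed, so $x_0$ is an optimum. Under the hypotheses of [2, Theorem 3], the strictly positive functionals are dense in $\Omega$, and the maximal operator constructed there is $y\mapsto y|_\Omega$. It is therefore an isomorphism exactly when $x_0$ is normal, and its condition number is then $\kappa(x_0)$.

### Lemma 2

(a) If $x_0$ is normal, every $y'\in Y'$ with $\|y'\|\le1$ can be written as $u'-v'$, with $u',v'\in C'$ and $\|u'\|+\|v'\|\le\kappa(x_0)$.

(b) If $x_0$ is a strongly proper $(T,W)$-optimum and $W$ is a Banach lattice, then $\kappa(x_0)\le2\operatorname{cond}T$.

### Proof

The set $\operatorname{conv}(\Omega\cup-\Omega)$ is weak\* compact, so (a) follows from the bipolar theorem. For (b), let $w'$ range over the positive part of the unit ball of $W'$. Then $\|Ty\|\le2\sup|w'(Ty)|$, and each $w'T/\|T\|$ belongs to $\Omega$. ∎

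## 3. A BOUND INDEPENDENT OF THE NUMBER OF OBJECTIVES

### Theorem 3

Let $\Gamma$ be a nonempty set, and let $Y=\ell_\infty(\Gamma)$ be ordered by any pointed closed convex cone. Every normal optimum $x_0$ is a strongly proper $(T,\ell_\infty(\Gamma))$-optimum for some $T$ with

$$\operatorname{cond}T\le3\cdot10^4\,\kappa(x_0)^3 .$$

### Proof

Put $\mu=3\kappa(x_0)$. Let $e_i$ be the unit vectors and $\delta_i$ the coordinate functionals. Write $\delta_i=u_i'-v_i'$ as in Lemma 2, and put $r_i=2(u_i'+v_i')\pm\delta_i$. For a suitable choice of the sign,

$$\|r_i\|\le\mu,\qquad |r_i(e_i)|\ge1,\qquad r_i(y)\ge|y_i|\quad(y\in C).$$

We regard $|r_i|$ as a finitely additive measure on $\Gamma$. We claim that there are a nonempty set $\Sigma\subset\Gamma$ and a map $g:\Gamma\setminus\Sigma\to\Sigma$ such that

$$|r_p|(\Sigma\setminus\{p\})\le\tfrac12,\qquad \sum_{g(i)=p}\bigl(1+|r_i|(\Sigma)\bigr)\le18\mu\qquad(p\in\Sigma).\tag{3.1}$$

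Suppose first that $\Gamma$ is infinite. Rosenthal's lemma [11, Lemma 1.1] says that, given $\varepsilon>0$ and a bounded family $(m_p)_{p\in\Gamma}$ of positive finitely additive measures on $\Gamma$, there is a set $\Sigma\subset\Gamma$ with $|\Sigma|=|\Gamma|$ and $m_p(\Sigma\setminus\{p\})<\varepsilon$ for all $p\in\Sigma$. Apply it to the $|r_p|$ and take $g$ injective.

Suppose now that $|\Gamma|=n$. At least $n/2$ indices $p$ satisfy $\sum_i|r_i(e_p)|\le2\mu$. Give each pair $\{p,q\}$ of distinct such indices the weight $|r_p(e_q)|+|r_q(e_p)|$. The total weight at each index is at most $3\mu$. Divide these indices into $\lceil6\mu\rceil$ classes so as to minimize the total weight inside the classes. Moving one index cannot lower that total, so the weight joining an index to its own class is at most $1/2$.

Let $\Sigma$ be a largest class, so that $n\le14\mu|\Sigma|$. The loads $1+|r_i|(\Sigma)$ are each at most $2\mu$, and their sum is at most $n+2\mu|\Sigma|\le16\mu|\Sigma|$. Assign each $i\notin\Sigma$ in turn to the currently least loaded $p\in\Sigma$. This gives (3.1).

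Now define

$$t_p=72\mu\,r_p+\sum_{g(i)=p}r_i\qquad(p\in\Sigma),$$

$$(Ty)_p=t_p(y)\quad(p\in\Sigma),\qquad (Ty)_i=t_{g(i)}(y)+y_i\quad(i\notin\Sigma).$$

For $y\in C$ we have $t_p(y)\ge0$ and $t_{g(i)}(y)\ge|y_i|$, so $Ty\ge0$. Also $\|t_p\|\le90\mu^2$, so $\|T\|\le91\mu^2$.

On $\ell_\infty(\Sigma)$, the map $y\mapsto(t_p(y))_{p\in\Sigma}$ is the sum of a diagonal operator with entries of modulus at least $72\mu$ and, by (3.1), an operator of norm at most $54\mu$. It is therefore invertible, with inverse of norm at most $1/(18\mu)$.

Let $\|w\|\le1$. The equation $Ty=w$ prescribes $y_i=w_i-w_{g(i)}$ for $i\notin\Sigma$. It then has a unique solution for the remaining coordinates, and

$$\|y|_\Sigma\|\le\frac{1+180\mu^2}{18\mu}\le11\mu .$$

So $T$ is invertible and $\operatorname{cond}T\le1001\mu^3\le3\cdot10^4\kappa(x_0)^3$. ∎

### Remark 4

For $|\Gamma|=n$, the functionals $u_i',v_i'$, normalized when nonzero, embed $Y$ into $\ell_\infty^{2n}$ with distortion at most $\kappa(x_0)$ and send $C$ into the positive cone. The two extra powers of $\kappa(x_0)$ are the price of surjectivity. We show next that they cannot be avoided.

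## 4. OPTIMALITY OF THE CUBIC BOUND

### Theorem 5

For every $\kappa\ge5$ there are an integer $n$ and a linear program with $2n$ constraints and values in $\ell_\infty^n$, with its usual order, having an optimum $x_0$ such that $\kappa(x_0)\le\kappa$ and

$$\operatorname{cond}T\ge\kappa^3/6000$$

whenever $x_0$ is a strongly proper $(T,\ell_\infty^n)$-optimum.

The program will be built from two random directed graphs of very different degrees. We need some notation and four lemmas.

Matrices are $n\times n$. Their order and their moduli are understood entrywise, and $\|U\|$ is the largest row sum of $|U|$. The matrix $[U]_\eta$ keeps the entries of $U$ of modulus at least $\eta$ and has zeros elsewhere. Put

$$\tau(U)=\frac1n\sum_jU_{jj},\qquad \nu(U)=\frac1n\sum_j\max_i|U_{ij}|.$$

The norm $\nu$ is the normalized nuclear norm on $\ell_\infty^n$. It is increasing in $|U|$ and satisfies

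$$\nu(I)=1,\qquad \nu(U)\le\|U\|,\qquad \nu(UV)\le\min\{\|U\|\nu(V),\ \nu(U)\|V\|\}.$$

Let $N(1),\dots,N(n)$ be subsets of $\{1,\dots,n\}$ with $L$ elements each. An *arrow* is a pair $(j,l)$ with $l\in N(j)$. Its tail is $j$ and its head is $l$. Let $Q$ be the matrix whose $j$-th column is the indicator of $N(j)$, and put $P=Q^{\mathsf T}/L$. The rows of $P$ have sum $1$, and $\nu(P)\le1/L$.

A *relation of degree $k$* is a reflexive symmetric relation on $\{1,\dots,n\}$ in which each point is related to at most $k$ points. Two distinct arrows are *in conflict* if their tails are related and their heads are related.

### Lemma 6

For every $L$ and all sufficiently large $n$, the sets $N(j)$ can be chosen so that:

(a) $|N(i)\cap N(j)|\le2$ for $i\ne j$.

(b) $\frac1n\sum_j|(Py)_j-\bar y|\le2\|y\|_\infty/\sqrt L$ for every $y\in\mathbb R^n$, where $\bar y$ is the mean of the coordinates of $y$.

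(c) For every $k\le L$ and every relation of degree $k$, at most $4k^3n$ ordered pairs of arrows are in conflict.

### Proof

Choose the sets independently and uniformly, with $L$ fixed and $n\to\infty$. Condition (a) fails with probability $O(n^2\cdot n^{-3})$.

By convexity it suffices to prove (b) for $y\in\{\pm1\}^n$. Fix $y,\sigma\in\{\pm1\}^n$. Hoeffding's exponential moment bound, which also holds for sampling without replacement [6, Section 6], gives

$$\Pr\Bigl(\sum_j\sigma_j\sum_{l\in N(j)}(y_l-\bar y)>2n\sqrt L\Bigr)\le e^{-2n}.$$

There are $4^n$ pairs $(y,\sigma)$, and $4^ne^{-2n}\to0$.

For (c), fix a relation and reveal the $nL$ arrows one at a time. Call an arrow bad if it conflicts with an earlier one. Given the past, this has probability at most $k^2L/(n-L)$. There are at most $n^{kn}$ relations of degree $k$. So the probability that one of them produces at least $(k+1)n$ bad arrows is at most

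$$n^{kn}\,2^{nL}\Bigl(\frac{k^2L}{n-L}\Bigr)^{(k+1)n}\longrightarrow0 .$$

Every conflict involves a bad arrow, and each arrow conflicts with at most $k^2$ others. This leaves at most $2k^2(k+1)n\le4k^3n$ ordered pairs. ∎

From now on, all families of sets satisfy (a), (b) and (c).

### Lemma 7

Given $c,\eta>0$, there is $\gamma=\gamma(c,\eta)\in(0,\eta]$, independent of $L$ and $n$, with the following property. If $\|U\|\le c$ and all entries of $U$ have modulus at most $\gamma$, then

$$\bigl\|[\,|U|Q\,]_\eta\bigr\|\le\|U\|+1 .$$

In particular, $\nu(UQ-H)\le\eta$ for some $H$ with $\|H\|\le\|U\|+1$.

### Proof

Put $m=\lceil(c+2)/\eta\rceil$ and $\gamma=m^{-2}$. Regard a row of $|U|$ as a measure. By (a) and Bonferroni's inequality, the measures of any $q\le m$ of the sets $N(j)$ add up to at most $\|U\|+q(q-1)\gamma\le\|U\|+1$. Since $m\eta>c+1$, fewer than $m$ of the sets have measure at least $\eta$, and the estimate applies to all of these together. For $H$, keep the entries of $UQ$ on the support of $[\,|U|Q\,]_\eta$. ∎

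### Lemma 8

For fixed $c$, we have $\nu(PUQ-\tau(U)I)\to0$ as $L\to\infty$, uniformly in $n$, in the family of sets, and in the matrices $U$ with $\|U\|,\|U^{\mathsf T}\|\le c$.

### Proof

Fix $\eta>0$, let $\gamma=\gamma(c,\eta)$, and write $U=U_1+U_2$ with $U_1=[U]_\gamma$. Then $|\tau(U_2)|\le\eta$, and Lemma 7 gives $\nu(PU_2Q)\le(c+1)/L+\eta$.

For $L\ge c/\gamma$, Lemma 7 also applies to $P|U_1|$ and to $P|U_1|^{\mathsf T}$. The transpose of $P|U_1|Q$ is $P|U_1|^{\mathsf T}Q$. Hence each row and each column of $P|U_1|Q$ has at most $(c+1)/\eta$ entries that are at least $\eta$. Take the smallest reflexive symmetric relation containing these positions and the support of $U_1$. Its degree $k$ is bounded in terms of $c$ and $\eta$. We have

$$(PU_1Q)_{ij}=\frac1L\sum_{l\in N(i)}\ \sum_{l'\in N(j)}(U_1)_{ll'} .$$

The terms with $(i,l)=(j,l')$ form the diagonal matrix with diagonal $Py$, where $y$ is the diagonal of $U_1$. If $i$ and $j$ are unrelated, the whole entry has modulus less than $\eta$. Every other nonzero term comes from a conflict. So, for $L\ge k$, conditions (b) and (c) give

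$$\nu(PU_1Q-\tau(U_1)I)\le\frac{2c}{\sqrt L}+\eta+\frac{4ck^3}{L}.$$

Let $L\to\infty$ and then $\eta\to0$. ∎

Fix $M\ge1$. Take two families of sets with $4M^3\le L_1\le L_2$, on the same even number $n$ of points. Denote their matrices by $P_1,Q_1$ and $P_2,Q_2$, and put $R=M(P_1+P_2)$. We consider invertible matrices $T$ such that

$$T=AR+B,\qquad 0\le B\le A,\qquad \|A\|=1,\qquad s:=\|T^{-1}\|\le M^2.\tag{4.1}$$

Write $S=T^{-1}$, $\beta=\nu(A)$ and $\rho=2+2s\beta$. From $1=\nu(ST)\le s(\beta+2M/L_1)$ we get $s\beta\ge1/2$. Therefore

$$\frac1{2M^2}\le\beta\le1,\qquad 3\le\rho\le6s\beta\le6M^2 .\tag{4.2}$$

### Lemma 9

Let $\varepsilon>0$, and let $L_2$ be large enough in terms of $M$, $L_1$ and $\varepsilon$. Then, for every $T$ as in (4.1), there are matrices $Z$ and $\Delta\ge0$ with

$$\|Z\|\le\rho,\qquad\|\Delta\|\le2,\qquad \nu\bigl(TZ-\tfrac M2A-\Delta\bigr)\le\varepsilon .$$

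### Proof

Fix $\eta>0$ and $\gamma=\gamma(1,\eta)$. Put $B_1=[B]_\gamma$, $B_2=B-B_1$ and $\bar\Delta=[B_2Q_2]_\eta$. By Lemma 7, $\|\bar\Delta\|\le2$. For each $p$, let $J_p$ be the support of the $p$-th row of $[\,|S|(MA+\bar\Delta)\,]_\eta$.

Consider the list of $3n$ sets formed by the $J_p$, the supports of the rows of $B_1$, and the supports of the rows of $P_1$. Their sizes are bounded by a number $k_0$ depending only on $M$, $L_1$ and $\eta$. Call a point *heavy* if it belongs to more than $k_0/\eta$ members of the list. There are at most $3\eta n$ heavy points. Relate two points if they are equal, or if neither is heavy and some member of the list contains both. This relation has degree $k\le1+k_0^2/\eta$.

By Markov's inequality, there is a set $J$ of $n/2$ columns in which all entries of $A$ are at most $2\beta$. Retain an arrow of the second family if its head is in $J$, neither of its ends is heavy, and it is in no conflict. Let $Q_*\le Q_2$ be the matrix of the retained arrows.

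By (a), the off-diagonal entries of $P_2Q_*$ are at most $2/L_2$. Its $j$-th diagonal entry is the proportion of retained arrows among those with tail $j$. Apply (b) to the indicators of $J$ and of the heavy points, and use (c). For large $L_2$ we obtain

$$\nu\bigl(P_2Q_*-\tfrac12I\bigr)\le6\eta+\frac4{\sqrt{L_2}}+\frac{4k^3+2}{L_2}\le7\eta .$$

Let $\Delta$ agree with $B_2Q_*$ on the support of $\bar\Delta$ and vanish elsewhere. Then $0\le\Delta\le\bar\Delta$ and $\nu(B_2Q_*-\Delta)\le\eta$. Put

$$F=\tfrac M2A+\Delta,\qquad Z_0=Q_*-S(B_1+MAP_1)Q_* .$$

Since $TZ_0=MAP_2Q_*+B_2Q_*$, we have

$$\nu(TZ_0-F)\le8M\eta,\qquad \nu(Z_0-SF)\le8M^3\eta .$$

Obtain $Z$ from $Z_0$ by setting to zero the entries $(p,j)$ with $j\notin J_p$. At those positions $|SF|<\eta$, so $\nu(Z-Z_0)\le(1+8M^3)\eta$. As $\|T\|\le3M$, it follows that $\nu(TZ-F)\le\varepsilon$ if $\eta$ is small enough in terms of $M$ and $\varepsilon$.

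It remains to bound $\|Z\|$. Let $u$ be supported in $J_p$ with $\|u\|_\infty\le1$, and put $y=Q_*u$. Any two distinct retained arrows with tails in $J_p$ have related tails, so their heads are unrelated. These heads are therefore distinct points of $J$, and no member of the list contains two of them. Consequently

$$\|y\|_\infty\le1,\qquad\|B_1y\|_\infty\le2\beta,\qquad\|P_1y\|_\infty\le1/L_1 .$$

Hence $|(Zu)_p|=|(Z_0u)_p|\le1+s(2\beta+M/L_1)\le\rho$. The $p$-th row of $Z$ is supported in $J_p$, so $\|Z\|\le\rho$. ∎

### Proof of Theorem 5

Put $M=\kappa/5$. Consider the program with $f(x)=x$, $x_0=0$ and

$$D=\{x\in\mathbb R^n:\ Rx\ge0,\ (R+I)x\ge0\}.$$

The cone $D$ contains the positive orthant, so $C=D$. The identity $y=(R+I)y-Ry$ shows that $\kappa(x_0)\le4M+1\le\kappa$.

Let $T$ be invertible with $Ty\ge0$ for all $y\in C$. By Farkas' lemma, each row of $T$ is a nonnegative combination of the rows of $R$ and $R+I$. Thus $T=AR+B$ with $0\le B\le A$. Rescale so that $\|A\|=1$. Then $\|T\|\ge2M$, and it suffices to prove

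$$s=\|T^{-1}\|\ge M^2/84,\tag{4.3}$$

since this gives $\operatorname{cond}T\ge\kappa^3/5250$. We may assume $s\le M^2$, so that (4.1) holds.

We take $L_1$ large. We then take $L_2\ge L_1^2$ as required by Lemma 9 for $\varepsilon=L_1^{-2}$, and finally an even $n$ as required by Lemma 6. The symbol $o(\cdot)$ refers to $L_1\to\infty$ with $M$ fixed, and is uniform in $T$. Since $\nu(MAP_2Z)\le M\rho/L_2$, Lemma 9 yields

$$MAP_1Z+BZ=\tfrac M2A+\Delta+E,\qquad \nu(E)=o(1/L_1).\tag{4.4}$$

Here $\nu(MAP_1Z)=o(1)$, $\Delta\ge0$ and $|BZ|\le A|Z|$. Therefore

$$\nu(A|Z|)\ge\tfrac12M\beta-o(1).\tag{4.5}$$

The left side is at most $\beta\rho$, and also at most $z:=\nu(Z)$. By (4.2), for large $L_1$,

$$M\le2\rho+o(1),\qquad z\ge\frac1{5M}.\tag{4.6}$$

We now bound $\nu(A|Z|)$ from above. For each $j$, choose a row $p(j)$ in which $|Z_{pj}|$ is largest. Let $\Pi$ have the entry $\operatorname{sign}Z_{p(j)j}$ in position $(j,p(j))$ and zeros elsewhere. Then $\|\Pi\|\le1$ and $\tau(Z\Pi)=z$.

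Put $\lambda=4\rho/z$, which is bounded in terms of $M$. Let $\Theta$ be the diagonal projection onto those indices $l$ for which the $l$-th column sum of $|Z\Pi|$ is at most $\lambda\rho$ and the $l$-th row sum of $Q_1$ is at most $\lambda L_1$. By Markov's inequality, at most $2n/\lambda$ indices are discarded. So $V=Z\Pi\Theta$ satisfies

$$\|V\|\le\rho,\qquad\|V^{\mathsf T}\|\le\lambda\rho,\qquad\tau(V)\ge z-2\rho/\lambda=z/2 .$$

Multiplying (4.4) on the right by $\Pi\Theta$ gives

$$MAP_1V=G+E\Pi\Theta,\qquad \|G\|\le\tfrac M2+2+\rho .$$

The entries of $MAP_1V$ lie in $[-\gamma_1,\gamma_1]$, where $\gamma_1=M\lambda\rho/L_1=o(1)$. Replace each entry of $G$ by the nearest point of this interval, and call the result $G_1$. Then $|G_1|\le|G|$ and $|MAP_1V-G_1|\le|E\Pi|\Theta$. Since $\|\Theta Q_1\|\le\lambda L_1$,

$$\nu(MAP_1VQ_1-G_1Q_1)\le\lambda L_1\nu(E)=o(1).$$

Apply Lemma 8 to $V$ and Lemma 7 to $G_1$. We obtain a matrix $H$ with

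$$\nu\bigl(M\tau(V)A-H\bigr)=o(1),\qquad\|H\|\le\tfrac M2+3+\rho .$$

Multiplying on the right by $|Z|$ gives $M\tau(V)\,\nu(A|Z|)\le\|H\|z+o(1)$. We divide by $z/2$, which is bounded below by (4.6), and find

$$M\nu(A|Z|)\le M+6+2\rho+o(1).$$

Together with (4.5), (4.6) and (4.2), this shows that for large $L_1$

$$\tfrac12M^2\beta\le6\rho+o(1)\le7\rho\le42s\beta .$$

This is (4.3). ∎

## 5. OTHER SPACES OF OBJECTIVES

In this section the order of $Y$ is part of the construction. By *the program of* a pointed closed convex cone $C\subset Y$ we mean the one with $X=Y$, $f(x)=x$, $D=Y_+=C$ and $x_0=0$. We use standard theorems of Kakutani, Milutin and Sobczyk.

### Theorem 10

Every nonzero Banach space $Y$ carries a program with $\kappa(x_0)\le3$ and the following property. If $x_0$ is a strongly proper $(T,W)$-optimum and $W$ is a Banach lattice, then the Banach–Mazur distance from $Y$ to some space $\mathcal C(K)$ is at most $3\operatorname{cond}T$. If $W$ is order complete, $K$ can be taken extremally disconnected.

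### Proof

Choose $e\in Y$ and $\varphi\in Y'$ with $\|e\|=\|\varphi\|=\varphi(e)=1$. Take the program of $C=\{y:\|y\|\le2\varphi(y)\}$. If $\|y'\|\le1$, then $\varphi\pm y'/2\in C'$, so $\kappa(x_0)\le3$.

If $\|y\|\le1$, then $3e\pm y\in C$, so $|Ty|\le3Te$. Thus $Te$ is a strong unit of $W$, and its order unit norm $\|\cdot\|_0$ satisfies

$$\|y\|/\operatorname{cond}T\le\|Ty\|_0\le3\|y\| .$$

By Kakutani's theorem, $(W,\|\cdot\|_0)$ is lattice isometric to a space $\mathcal C(K)$. Such a space is order complete exactly when $K$ is extremally disconnected. ∎

The distance from $\ell_2^n$ to $\ell_\infty^n$ is $\sqrt n$. So for $Y=\ell_2^n$ this program forces $\operatorname{cond}T\ge\sqrt n/3$, whatever the Banach lattice $W$.

### Theorem 11

Every infinite dimensional separable Banach space $Y$ carries a program with a normal optimum that is not a strongly proper $(T,W)$-optimum for any $T$ and any Banach lattice $W$.

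### Proof

The statement is invariant under isomorphisms. By Theorem 10 we may assume that $Y=\mathcal C(K)$, with $K$ compact, metrizable and infinite.

*Suppose that $K$ is uncountable.* Let $K_1$ and $K_2$ be the sets of all finite and infinite words on the alphabets $\mathbb N$ and $\mathbb N^2$. For a finite word $\sigma$, let $[\sigma]$ be the set of words beginning with $\sigma$. The sets $[\sigma]$ and their complements generate compact metrizable topologies. By Milutin's theorem we may take $Y=\mathcal C(K_1)\oplus\mathcal C(K_2)$.

Let $\psi:K_2\to K_1$ be the discontinuous surjection that erases the second coordinate of every letter. Take the program of

$$C=\{(g,h):\ |h|\le g\circ\psi\}.$$

The functionals $g(\psi t)\pm h(t)$ lie in $C'$ and define an equivalent norm, so $x_0$ is normal.

Assume that $T:Y\to W$ is an isomorphism onto a Banach lattice with $T(C)\subset W_+$. For $t\in K_2$, define $m_t\in W'$ by $m_t(T(g,h))=h(t)$. For clopen $F\subset K_1$, put

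$$\lambda_t(F)=|m_t|\bigl(T(1_F,0)\bigr)=\sup\{m_t(w):|w|\le T(1_F,0)\}.$$

The $\lambda_t$ are positive, finitely additive and uniformly bounded. Each function $t\mapsto\lambda_t(F)$ is lower semicontinuous, being a supremum of continuous functions. For a finite word $\sigma\in K_2$ we have $(1_{[\psi\sigma]},\pm1_{[\sigma]})\in C$, and hence $\lambda_\sigma([\psi\sigma])\ge1$.

Given $\sigma$, the sets $F_i=[(\psi\sigma)i]$ are disjoint, so $\lambda_\sigma(F_i)<1/4$ for some $i$. Let $\sigma_k$ be the word $\sigma$ followed by the letter $(i,k)$. Then $\sigma_k\to\sigma$ and $\lambda_{\sigma_k}(F_i)\ge1$. Lower semicontinuity, applied to $K_1\setminus F_i$, gives

$$\lambda_{\sigma_k}(K_1)\ge\lambda_\sigma(K_1)+\tfrac12$$

for large $k$. Repeating this step contradicts the uniform boundedness.

*Suppose that $K$ is countable.* Then $Y'$ is separable, and by Sobczyk's theorem $Y$ contains a complemented copy of $c_0$. So we may take

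$$Y=\mathbb R\oplus V,\qquad V=c_0(\mathbb N)\oplus c_0(\mathcal S)\oplus Y_1,$$

where $\mathcal S$ is the set of nonempty finite words on $\mathbb N$. Let $C_0\subset V$ consist of the triples $(g,h,0)$ such that

$$|h(\sigma)|\le\sum_{k=1}^m2^{-k}g(j_k)\qquad\text{for all }\sigma=(j_1,\dots,j_m)\in\mathcal S .$$

The functionals $v'$ of norm at most one that are nonnegative on $C_0$ define an equivalent norm on $V$. Take the program of $C=\{(t,v):t\ge\operatorname{dist}(v,C_0)\}$. The functionals $t$ and $t+v'(v)$ lie in $C'$, so $x_0$ is normal.

Assume again that $T$ and $W$ exist. Since $C$ has interior points, $W$ has a strong unit, and after renorming $W=\mathcal C(K_0)$ as a lattice. Since $W'$ is separable, $K_0=\{l_1,l_2,\dots\}$ is countable.

Let $a_j$ and $b_\sigma$ be the images under $T$ of the unit vectors of $c_0(\mathbb N)$ and $c_0(\mathcal S)$. Then $a_j\to0$ pointwise, and $\delta=\inf_\sigma\|b_\sigma\|>0$. For $\sigma=(j_1,\dots,j_m)$ and $k\le m$ we have $(e_{j_k},\pm2^{-k}e_\sigma,0)\in C_0$, so $|b_\sigma|\le2^ka_{j_k}$.

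For each $k$, choose $j_k$ with $2^ka_{j_k}(l_k)<\delta$. The open sets $\{2^ka_{j_k}<\delta\}$ cover $K_0$, so the first $m$ of them do for some $m$. Then $\sigma=(j_1,\dots,j_m)$ satisfies $\|b_\sigma\|<\delta$, a contradiction. ∎

### Corollary 12

Let $Y$ be an infinite dimensional Banach space isomorphic to a subspace of $\ell_\infty$, for instance a separable space or the dual of one. The following are equivalent:

(a) For every order on $Y$ and every program with values in $Y$, each normal optimum is a strongly proper $(T,W)$-optimum for some $T$ and some order complete Banach lattice $W$.

(b) $Y$ is isomorphic to $\ell_\infty$.

### Proof

Theorem 3 shows that (b) implies (a). If (a) holds, then by Theorem 10 the space $Y$ is isomorphic to $\mathcal C(K)$ with $K$ extremally disconnected. Such a space is injective, so any copy of $Y$ in $\ell_\infty$ is complemented. By Lindenstrauss' theorem [8], every infinite dimensional complemented subspace of $\ell_\infty$ is isomorphic to $\ell_\infty$. ∎

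### Remark 13

By a theorem of Pełczyński, $L_\infty[0,1]$ is isomorphic to $\ell_\infty$, so it satisfies (a). We do not know whether $\mathcal C(K)$ satisfies (a) for every extremally disconnected compact space $K$.
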